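\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand\Rb{\mathbb{R}}
\newcommand\Eb{\mathbb{E}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\bg{\mathbf{g}}
\newcommand\ba{\mathbf{a}}
\newcommand\bmm{\mathbf{m}}
\newcommand\bv{\mathbf{v}}
\newcommand\bu{\mathbf{u}}
\newcommand\calU{\mathcal{U}}

\title{A Short Convergence Proof for Federated Proximal Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Proximal Sketching (FPS) trains a model over a bandlimited wireless channel by storing
it in a count sketch. Gattani, Zhang and Dasarathy bound the average squared gradient norm of its
iterates. We prove their theorem in a few lines, with the same constants and with probability one.
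This proof exposes a defect in the statement: its power-law assumption, written as an equality,
forces every stochastic gradient to vanish. We therefore give a second short argument that does
not use this assumption. For the recursion analyzed in the original proof, with at least two
local steps, a single descent inequality gives the original bound in expectation, and with high
probability for bounded or Gaussian noise over a long enough run. It needs no drift recursion and
no sketch lemma. Under a power-law envelope on the stored model, it extends to gradients evaluated
at the decoded model. Quadratic examples show that the original statement becomes false if its
equality is merely relaxed to an inequality.
\end{abstract}

\section{Introduction}

A convergence analysis of federated learning over a wireless channel has three sources of error to
control. The model is compressed, the received gradients are biased and noisy, and the iterates
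drift during the local steps between communication rounds. \citet{gzd}, henceforth GZD, introduced
Federated Proximal Sketching (FPS) for this setting. Their Theorem~1 bounds the average squared
gradient norm by an optimization term, a sketching term, a bias term and a noise term. Its proof
passes through a sketch residual lemma, a recursion for the drift, three second-moment estimates
and a descent calculation.

The theorem as stated needs none of these steps. Its compressibility assumption,
$|\bg_t(i)|=i^{-p}\|\bg_t\|$, puts the whole norm of $\bg_t$ on the first coordinate and a positive
fraction of it on the second. Hence $\bg_t=0$, and the bias assumption alone gives the conclusion.
This is a complete proof, but it says nothing about a run in which the model moves. For such runs
we give a separate argument, in which one squared term from the descent inequality absorbs all
three errors.

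Our contributions are as follows:
\begin{itemize}
\item {\bf The Theorem as Stated.} We prove Theorem~1 of GZD with its hypotheses and constants
unchanged (Theorem~\ref{thm:stated}).
\item {\bf A Proof without the Degeneracy.} One lemma, summed over the rounds, gives a bound in
expectation for the recursion that GZD analyze (Theorem~\ref{thm:main}). With two or more local
steps, each of its terms is at most the corresponding term of theirs. An elementary sketch lemma
extends the result to decoded iterates, under an assumption on the stored model.
\item {\bf Limits of the Statement.} Once nonzero gradients are admitted, the original statement
cannot be kept word for word. Section~\ref{sec:examples} gives counterexamples.
\end{itemize}

\section{Related Work}

Our argument draws on three lines of work, which we take in turn.

{\bf Sketched and Compressed Models.} FPS combines the count sketch of \citet{ccf}, the persistent
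sketch of MISSION \citep{mission}, and the proximal term of FedProx \citep{fedprox}. The only
earlier proof of the FPS theorem that we know is that of GZD. We use none of its lemmas, and some
of its steps could not be reused for nonzero gradients. It treats the difference of two decoded
iterates as a gradient step, although decoding is nonlinear. It also omits a factor $1/\gamma$
from the sketching term in the last division. We instead follow the objective along the
uncompressed sequence. This is the perturbed-iterate method \citep{mania}. Its use by
\citet[Theorem~4.2]{lin}, for pruned models with unbiased gradients of bounded second moment, is
the closest precedent for our sketching term.

{\bf Biased Gradients and Local Steps.} The bias and noise model is essentially that of
\citet{as}, who analyze one step by the polarization identity. For several local steps, GZD adapt
the drift recursion of \citet{reddi}. We follow another known route, used by \citet{zhou} for
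unbiased gradients: keep the squared term produced by polarization and use it to pay for the
drift. Our contribution is to make that term also pay for relative bias, relative noise and
compression, within the constants of GZD.

{\bf Recovery of Compressible Vectors.} GZD take their power law from \citet{zoro}, where it is an
inequality on the sorted entries and is not degenerate. The usual count sketch guarantee concerns
a vector chosen independently of the hash functions, and it can fail for adaptive inputs
\citep{cohen}. The decoded iterates of FPS are adaptive. We handle them by applying the $\ell_1$
collision argument of \citet{cm} to a fixed envelope. The passage from entrywise error to top-$k$
error is a standard exchange argument; see, for example, \citet{pw}.

\section{Preliminaries}

\subsection{Federated Learning over Wireless MACs}
The global loss $f:\Rb^d\to\Rb$ is the average of the expected losses of $M$ devices, and $\bw^*$
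is a global minimizer. Through a multiple access channel (MAC), the server receives the average of
the devices' stochastic gradients plus channel noise in $\Rb^d$. The initial point $\bw_0$ is
deterministic, and we put $\Delta=f(\bw_0)-f(\bw^*)$. Rounds are indexed by $t=0,\dots,T$. We write
$\Eb_t$ for expectation given the hash functions and the history before round $t$. Unmarked norms
are Euclidean.

\subsection{Count Sketch}
A count sketch has an odd number $r$ of independent rows and has $q$ columns. Row $j$ has signs
$s_j(i)\in\{\pm1\}$ and a random hash function $h_j:[d]\to[q]$, under which any two distinct indices
collide with probability at most $1/q$. The sketch of $\bx$ and the resulting estimates are
\[
S(\bx)_{j,n}=\sum_{l:\,h_j(l)=n}s_j(l)\bx(l),\qquad
\hat\bx(i)=\operatorname*{median}_{j\in[r]}\ s_j(i)\,S(\bx)_{j,h_j(i)} .
\]
The decoded vector $\calU_k(S(\bx))$ keeps the $k$ entries of $\hat\bx$ of largest magnitude, with
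ties going to the smaller index, and sets the others to zero. Since the model is being compressed,
$1\le k<d$ throughout.

\section{Federated Proximal Sketching}
\label{sec:fps}

Fix a learning rate $\gamma>0$, a proximal parameter $\mu\ge0$ and a number $E\ge1$ of local steps.
Round $t$ starts at $\bw_t$ and uses the loss $F_t(\bw)=f(\bw)+\frac\mu2\|\bw-\bw_t\|^2$. Note that
$\nabla F_t(\bw_t)=\nabla f(\bw_t)$. As in the appendix of GZD, a round is described by one
aggregate trajectory, and differences between devices are counted in the error of its gradients
$\bg_t^e$:
\begin{equation}\label{eq:rec}
\bw_t^0=\bw_t,\qquad \bw_t^{e+1}=\bw_t^e-\gamma\bg_t^e\quad(0\le e<E),\qquad
\bx_{t+1}=\bx_t-\gamma\sum_{e=0}^{E-1}\bg_t^e,\qquad \bx_0=\bw_0 .
\end{equation}
The sketch is linear and is never reset, so it holds $S(\bx_t)$ at the start of round $t$. Two
choices of $\bw_t$ appear in GZD, and we treat both.
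\begin{itemize}
\item {\bf Dense regime:} $\bw_t=\bx_t$. This is the sequence in their proof, where $\bw_t$ is the
sum of the updates and gradients are evaluated at $\bw_t$.
\item {\bf Decoded regime:} $\bw_t=\calU_k(S(\bx_t))$ for $t\ge1$. This is the broadcast rule in
their Algorithm~1.
\end{itemize}

\section{Convergence Analysis}

We first recall the hypotheses of GZD, which are imposed in every round. Decompose the received
gradient as $\bg_t=\nabla f(\bw_t)+\beta_t+\zeta_t$, with bias
$\beta_t=\Eb_t\bg_t-\nabla f(\bw_t)$ and noise $\zeta_t=\bg_t-\Eb_t\bg_t$.

\begin{assumption}\label{as:smooth}
For all $x,y\in\Rb^d$, $\ |f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\Eb_t\|\zeta_t\|^2\le P_n\|\nabla f(\bw_t)\|^2+\sigma^2$, where $P_n\ge0$.
\end{assumption}
\begin{assumption}\label{as:bias}
$\|\beta_t\|^2\le P_b\|\nabla f(\bw_t)\|^2+b^2$, where $0<P_b<1$.
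\end{assumption}
\begin{assumption}\label{as:power}
For some $p>1$ and all $i\in[d]$, $\ |\bg_t(i)|=i^{-p}\|\bg_t\|$.
\end{assumption}
\begin{assumption}\label{as:dis}
For some $\epsilon>0$, the device losses satisfy
$\Eb_\xi\|\nabla f_m(\bw;\xi)\|^2\le B^2\|\nabla f(\bw)\|^2$ wherever
$\|\nabla f(\bw)\|^2>\epsilon$.
\end{assumption}

As in GZD, $B\ge1$; Jensen's inequality forces this whenever Assumption~\ref{as:dis} applies at
some point. Assumption~\ref{as:smooth} makes $\nabla f$ $L$-Lipschitz,\footnote{The function
$\phi=f+\frac L2\|\cdot\|^2$ is convex and obeys the quadratic upper bound with constant $2L$. By
\citet[Theorem~2.1.5]{nesterov},
$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$. Expanding both
sides gives the claim.} so $\nabla F_t$ is $\Lambda$-Lipschitz with $\Lambda=L+\mu$. Write
$P=P_bB^2$ and $Q=P_nB^2$. The learning rate of GZD satisfies
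\begin{equation}\label{eq:step}
0<\gamma\le\frac{1-6PE^2}{12\,(1+P+(\Lambda+1)Q)\,E^2}.
\end{equation}
Their iterates have squared norm at most $W$, and their sketch has size
$\mathcal O(ck\log(dT/\delta))$ with $c>1$ and $0<\delta<1$. Their bound is
\begin{align*}
\Phi&=\frac{\Delta}{\gamma(T+1)}+\theta\Lambda^2W
+2E^2\bigl(1+2P+\gamma(3+\Lambda+2P+2Q)\bigr)b^2\\
&\qquad+2E^2\bigl(1+\gamma(\Lambda+1)(3+2P+2Q)\bigr)\sigma^2,
\qquad\text{where}\quad \theta=\frac1c+\frac{(k+1)^{1-2p}-d^{1-2p}}{2p-1}.
\end{align*}

\begin{theorem}[Theorem 1 of GZD]\label{thm:stated}
Under Assumptions \ref{as:smooth}--\ref{as:dis} and \eqref{eq:step}, with probability one, and so
with probability at least $1-\delta$,
\begin{equation}\label{eq:gzd}
\frac1{T+1}\sum_{t=0}^T\|\nabla f(\bw_t)\|^2\le\Phi .
\end{equation}
\end{theorem}

We now discard Assumption~\ref{as:power}. The appendix of GZD uses Assumptions \ref{as:noise},
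\ref{as:bias} and \ref{as:dis} in the following per-step form, which we take as our hypothesis. With
$\ba_t^e=\nabla F_t(\bw_t^e)$,
\begin{equation}\label{eq:oracle}
\bg_t^e=\ba_t^e+\beta_t^e+\zeta_t^e,\qquad
\|\beta_t^e\|^2\le P\|\ba_t^e\|^2+b^2,\qquad
\Eb_{t,e}\|\zeta_t^e\|^2\le Q\|\ba_t^e\|^2+\sigma^2 .
\end{equation}
Here $\Eb_{t,e}$ conditions on everything before local step $e$ of round $t$, and
$\zeta_t^e=\bg_t^e-\Eb_{t,e}\bg_t^e$. That appendix also assumes $\gamma E\Lambda(1+2P+2Q)\le\frac14$,
in its Lemma~2. We need only
\begin{equation}\label{eq:eta}
\eta:=\gamma E\Lambda\le\tfrac14 .
\end{equation}
The dense regime needs no compressibility at all. In the decoded regime we assume the following.

\begin{assumption}\label{as:env}
For some $p>1$, almost surely, $|\bx_t(i)|\le i^{-p}\sqrt W$ for all $i\in[d]$ and $t\le T$. The
sketch has $r\ge\log_2(d/\delta)$ rows and $q\ge176Z\sqrt{ck}$ columns, where
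$Z=\sum_{i\le d}i^{-p}\le\frac p{p-1}$.
\end{assumption}

For fixed $p$, such a sketch fits in the size that GZD allow. Put $\tau=\sum_{i=k+1}^di^{-2p}$.

\begin{theorem}\label{thm:main}
Let \eqref{eq:rec} satisfy Assumption~\ref{as:smooth}, \eqref{eq:step}, \eqref{eq:oracle} and
\eqref{eq:eta}. In the dense regime put $R=0$. In the decoded regime add Assumption~\ref{as:env} and
put $R=(\frac1{2c}+12\tau)L^2W$. Then, with probability at least $1-\delta$ over the hash functions
(always, in the dense regime),
\begin{equation}\label{eq:main}
\frac1{T+1}\sum_{t=0}^T\Eb_0\|\nabla f(\bw_t)\|^2\le
\frac{2\Delta}{\gamma E(T+1)}+R+\Bigl(E+\frac12\Bigr)b^2+\frac54\,\eta\,\sigma^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main} let $E\ge2$, and in the decoded regime let $c\tau\le\frac1{24}$. Then the
right side of \eqref{eq:main} is at most $\Phi$. Moreover, for the same hash functions,
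\eqref{eq:gzd} itself holds
\begin{enumerate}
\item[(a)] almost surely, if $\|\zeta_t^e\|\le\sigma$ almost surely for all $t,e$;
\item[(b)] with probability at least $1-\exp(-E(T+1)/16)$, if each $\zeta_t^e$ is Gaussian given the
past and $\Eb_{t,e}\|\zeta_t^e\|^2\le\sigma^2$.
\end{enumerate}
\end{corollary}

{\bf Remarks.}
\begin{itemize}
\item The first term of \eqref{eq:main} is $2/E$ times that of $\Phi$. The bias coefficient is linear
rather than quadratic in $E$, and the noise term tends to zero with $\gamma$.
\item Since $\tau\le k^{1-2p}/(2p-1)$, the condition $c\tau\le\frac1{24}$ holds once
$k^{2p-1}\ge24c$.
\item The envelope in Assumption~\ref{as:env} is an additional hypothesis. Lemma~1 of GZD derives a
bound of this kind from the power law for gradients, but uses the triangle inequality in the wrong
direction. The power law is not preserved by sums: $(1,2^{-p})+(-1,2^{-p})=(0,2^{1-p})$. The
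envelope does follow from $|\bg_t^e(i)|\le i^{-p}\|\bg_t^e\|$ if $\bw_0=0$ and $\sqrt W$ bounds the
path length $\gamma\sum_{t,e}\|\bg_t^e\|$.
\item The appendix of GZD sometimes treats the regularized loss as one fixed $\Lambda$-smooth
function. That reading is the case of our results in which $(L,\mu)$ is replaced by $(\Lambda,0)$.
\end{itemize}

\section{Counterexamples}
\label{sec:examples}

The natural repair of Assumption~\ref{as:power} is $|\bg_t(i)|\le i^{-p}\|\bg_t\|$, with or without
sorting. Scenarios 1--3 show that Theorem~\ref{thm:stated} is false after this repair. Scenario~4
concerns the condition on $c\tau$.

Take one device that computes exact gradients, so that $B=1$ and any noise comes from the channel.
Let $k=1$, $\mu=b=P_n=0$, $P_b=1/(100E^2)$ and $\gamma=1/(50E^2)$. Then \eqref{eq:step} holds. In
Scenarios 1--3, $f(\bw)=\frac L2\bw(1)^2$, and all iterates and gradients are multiples of the first
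basis vector $\bu$. Every sketch decodes such vectors exactly, so the two regimes coincide. The
repaired assumption holds for every $p$. Taking $c$ and $p$ large therefore makes $\theta$ as small
as we wish, uniformly in $d$.

{\bf Scenario 1 (second moments do not give the high-probability claim).} Let $L=\sigma=T=1$ and
$\bw_0=0$. The noise vanishes except at the last step of round $0$. There it takes each of the values
$\pm\bu/\sqrt{2\delta}$ with probability $\delta$, and is zero otherwise. We may take
$W=\gamma^2/(2\delta)$. With probability $2\delta$, the left side of \eqref{eq:gzd} equals $W/2$. But
$\Phi=\theta W+C$ with $C$ independent of $\delta$. For $\theta\le\frac14$ and small $\delta$,
\eqref{eq:gzd} fails with probability $2\delta$.

{\bf Scenario 2 (a condition such as \eqref{eq:eta} is needed).} Let $L=2/\gamma$, $\sigma=0$,
$\bw_0=\bu$ and $W=1$. Each step reverses the sign of the iterate, so the left side of \eqref{eq:gzd}
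is $L^2$. As $T\to\infty$, $\Phi$ tends to $\theta L^2<L^2$.

{\bf Scenario 3 (the first term of $\Phi$ is too small for $E=1$).} Let $E=L=W=1$, $\sigma=0$ and
$\bw_0=\bu$. Then
\[
\sum_{t\ge0}\|\nabla f(\bw_t)\|^2=\sum_{t\ge0}(1-\gamma)^{2t}=\frac1{\gamma(2-\gamma)}
>\frac1{2\gamma}=\frac\Delta\gamma .
\]
Fix $T$ so that the partial sum exceeds $\Delta/\gamma$. Then \eqref{eq:gzd} fails for small $\theta$.

{\bf Scenario 4 (the condition on $c\tau$ cannot be deleted from Corollary~\ref{cor}).} In the
decoded regime let $d=2$, $f(\bw)=\frac12\|\bw-(1,1)\|^2$, $\bw_0=0$ and $\sigma=0$. Every $\bw_t$ has
a zero entry, so $\|\nabla f(\bw_t)\|^2\ge1$, while $\Phi=\frac1{\gamma(T+1)}+\frac Wc$. Fix $p$ and
$T\ge2/\gamma$. Decoded entries have magnitude at most $\|\bx_t\|_1$, so the iterates through round
$T$ are bounded independently of the sketch. Choose $W$ to satisfy the envelope and the norm bound.
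Then $c>2W$ gives $\Phi<1$.

\section{Conclusion}

The convergence theorem for FPS, as stated, follows in a few lines from its power-law and bias
assumptions. Its bound also has a short proof for runs with nonzero gradients. In the dense regime
that proof is one descent inequality and a telescoping sum, and it recovers the original bound in
expectation whenever $E\ge2$. In the decoded regime we have assumed an envelope with a fixed order
of coordinates. We make no claim there for models that are compressible only after a reordering
that changes with time.

\appendix
\section*{Appendix}
Section~\ref{app:sketch} bounds the decoding error and is needed only in the decoded regime.
Section~\ref{app:descent} proves the descent inequality. Section~\ref{app:stated} proves
Theorem~\ref{thm:stated}, using neither lemma. Sections \ref{app:main} and \ref{app:cor} prove
Theorem~\ref{thm:main} and its corollary.

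\section{Theoretical Proofs}

\subsection{Proof of Lemma 1}
\label{app:sketch}
The next bound holds for all vectors in the envelope at once. It therefore applies to iterates that
depend on the hash functions.

\begin{lemma}\label{lem:sketch}
Let the sketch have the dimensions in Assumption~\ref{as:env}. With probability at least $1-\delta$,
every $\bx$ with $|\bx(i)|\le i^{-p}\sqrt W$ for all $i$ satisfies
$\|\bx-\calU_k(S(\bx))\|^2\le(\frac1{12c}+2\tau)W$.
\end{lemma}

\begin{proof}
By scaling, take $W=1$. Let $\varepsilon=1/(11\sqrt{ck})$. In row $j$, the error in the estimate of
$\bx(i)$ is at most
\[
Y_{ij}=\sum_{l\ne i:\ h_j(l)=h_j(i)}l^{-p},
\]
which does not depend on $\bx$. Markov's inequality gives
$\Pr(Y_{ij}>\varepsilon)\le Z/(q\varepsilon)\le\frac1{16}$. For fixed $i$, this occurs in at least
half of the rows with probability at most $2^r16^{-r/2}\le\delta/d$. So with probability at least
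$1-\delta$, we have $\|\hat\bx-\bx\|_\infty\le\varepsilon$ for every $\bx$ in the envelope.

Let $I$ be the set of $k$ indices kept by the decoder. Pair each $i\in[k]\setminus I$ with a distinct
$l\in I\setminus[k]$. Since $|\hat\bx(i)|\le|\hat\bx(l)|$, we have $|\bx(i)|\le|\bx(l)|+2\varepsilon$,
and so $\bx(i)^2\le2\bx(l)^2+8\varepsilon^2$. Hence
$\sum_{i\notin I}\bx(i)^2\le2\tau+8k\varepsilon^2$. The indices in $I$ add at most $k\varepsilon^2$ to
the squared error, and $9k\varepsilon^2\le\frac1{12c}$.
\end{proof}

\subsection{Proof of Lemma 2}
\label{app:descent}

\begin{lemma}\label{lem:descent}
Suppose that Assumption~\ref{as:smooth}, \eqref{eq:step}, \eqref{eq:oracle} and \eqref{eq:eta} hold.
Let $\bw_t$ be any point determined before round $t$, and put
$D_t=\frac2{\gamma E}\bigl(f(\bx_t)-f(\bx_{t+1})\bigr)$. Then
\[
\|\nabla f(\bw_t)\|^2\le\Eb_tD_t+6L^2\|\bx_t-\bw_t\|^2+\bigl(E+\tfrac12\bigr)b^2+\tfrac54\eta\sigma^2 .
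\]
\end{lemma}

\begin{proof}
Drop the subscript $t$ from local quantities. Let $\bmm^e=\ba^e+\beta^e$ be the conditional mean of
$\bg^e$, and note that $\ba^0=\nabla f(\bw_t)$. For a sequence $\bv$, write
$N(\bv)=\frac1E\sum_{e<E}\Eb_t\|\bv^e\|^2$. The moments below are finite, by induction on $e$ using
\eqref{eq:oracle}. The noise is conditionally centered, so $N(\bg)=N(\bmm)+N(\zeta)$.

Smoothness and $\|\sum_e\bg^e\|^2\le E\sum_e\|\bg^e\|^2$ give
\[
\Eb_tD_t\ge\frac1E\sum_{e<E}2\,\Eb_t\langle\nabla f(\bx_t),\bmm^e\rangle-\eta N(\bg).
\]
Split $\nabla f(\bx_t)$ into $\ba^0$ and a remainder of norm at most $L\|\bx_t-\bw_t\|$. Apply
polarization to the first part and $2\langle y,z\rangle\ge-6\|y\|^2-\frac16\|z\|^2$ to the second:
\[
2\langle\nabla f(\bx_t),\bmm^e\rangle\ge A+\tfrac56\|\bmm^e\|^2-\|\bmm^e-\ba^0\|^2,
\qquad A:=\|\ba^0\|^2-6L^2\|\bx_t-\bw_t\|^2 .
\]
The vector $\bmm^e-\ba^0=\beta^e+\sum_{j<e}(\ba^{j+1}-\ba^j)$ is a sum of at most $E$ terms, and
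$\|\ba^{j+1}-\ba^j\|\le\gamma\Lambda\|\bg^j\|$. By Cauchy--Schwarz,
\[
\Eb_t\|\bmm^e-\ba^0\|^2\le E\,\Eb_t\|\beta^e\|^2+\eta^2N(\bg).
\]
Combine the three displays and use $\eta+\eta^2\le\frac54\eta$:
\begin{align}
\Eb_tD_t&\ge A+\bigl(\tfrac56-\tfrac54\eta\bigr)N(\bmm)-E\,N(\beta)-\tfrac54\eta N(\zeta)\notag\\
&\ge A+\tfrac14N(\ba)-\bigl(E+\tfrac12\bigr)N(\beta)-\tfrac54\eta N(\zeta).\label{eq:key}
\end{align}
The second line uses $\frac56-\frac54\eta\ge\frac12$ and $N(\ba)\le2N(\bmm)+2N(\beta)$. By
\eqref{eq:oracle}, $N(\beta)\le PN(\ba)+b^2$ and $N(\zeta)\le QN(\ba)+\sigma^2$. After this
substitution the coefficient of $N(\ba)$ is nonnegative, because \eqref{eq:step} gives
\[
\bigl(E+\tfrac12\bigr)P+\tfrac54\eta Q\le\tfrac14\bigl(6E^2P+12\gamma\Lambda E^2Q\bigr)\le\tfrac14 .
\]
Dropping that term proves the lemma.
\end{proof}

\subsection{Proof of Theorem 1}
\label{app:stated}
Square Assumption~\ref{as:power} and sum over $i$. Since $d\ge2$, this gives
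$\|\bg_t\|^2\ge(1+4^{-p})\|\bg_t\|^2$, so $\bg_t=0$. The same is true if the entries are sorted first.
Thus $\beta_t=-\nabla f(\bw_t)$, and Assumption~\ref{as:bias} reads
$(1-P_b)\|\nabla f(\bw_t)\|^2\le b^2$. By \eqref{eq:step}, $P_b\le P<\frac16$. All four terms of $\Phi$
are nonnegative because $k<d$. Hence, almost surely, for every $t$,
\[
\|\nabla f(\bw_t)\|^2\le\tfrac65b^2\le2E^2b^2\le\Phi .
\]
Averaging over $t$ gives \eqref{eq:gzd}. \qed

\medskip
The appendix of GZD reuses the symbol $\bg_t$ for the sum $\sum_e\bg_t^e$, and works under
\eqref{eq:oracle} and \eqref{eq:eta}. The theorem also holds with those conventions.
Assumption~\ref{as:power} then makes the sum vanish. The proof of Lemma~\ref{lem:descent} allows any
starting point $\bx_t$ determined before the round, so we may apply it with $\bw_t$ in place of
$\bx_t$. Then $D_t=0$, and
$\|\nabla f(\bw_t)\|^2\le(E+\frac12)b^2+\frac54\eta\sigma^2\le\Phi$ almost surely.

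\subsection{Proof of Theorem 2}
\label{app:main}
In the dense regime $\bx_t=\bw_t$. In the decoded regime, fix hash functions for which the conclusion
of Lemma~\ref{lem:sketch} holds. In both cases $6L^2\|\bx_t-\bw_t\|^2\le R$ for all $t\le T$. Apply
$\Eb_0$ to Lemma~\ref{lem:descent}. Since $f\ge f(\bw^*)$, induction on $t$ shows that
$\Eb_0f(\bx_t)$ is finite. Now average over $t$ and use
\[
\sum_{t=0}^TD_t=\frac2{\gamma E}\bigl(f(\bw_0)-f(\bx_{T+1})\bigr)\le\frac{2\Delta}{\gamma E}.
\]
This gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary 1}
\label{app:cor}
The comparison with $\Phi$ is term by term: $2/E\le1$, $R\le L^2W/c\le\theta\Lambda^2W$,
$E+\frac12\le2E^2$ and $\frac54\eta\le2E^2$.

For (a) and (b), derive \eqref{eq:key} on a single sample path, with no expectations and with
$(\beta+\zeta,0)$ in place of $(\beta,\zeta)$. Then $\bmm^e=\bg^e$, and every step of the derivation
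is deterministic. We have
\[
\|\beta^e+\zeta^e\|^2\le2P\|\ba^e\|^2+2b^2+2\|\zeta^e\|^2,\qquad
(2E+1)P\le\frac{2E+1}{6E^2}<\frac14 .
\]
So the term $N(\ba)$ can again be dropped, and telescoping gives
\[
\frac1{T+1}\sum_{t=0}^T\|\nabla f(\bw_t)\|^2\le\frac{2\Delta}{\gamma E(T+1)}+R+(2E+1)(b^2+\hat\sigma^2),
\qquad \hat\sigma^2=\frac1n\sum_{t,e}\|\zeta_t^e\|^2,
\]
where $n=E(T+1)$. Since $\frac85(2E+1)\le2E^2$ for $E\ge2$, the right side is at most $\Phi$ whenever
$\hat\sigma^2\le\frac85\sigma^2$. This proves (a).

For (b), assume $\sigma>0$, since otherwise (a) applies. The eigenvalues $\lambda_i$ of the
conditional covariance of $\zeta_t^e$ sum to at most $\sigma^2$, so
\[
\Eb_{t,e}\exp\Bigl(\frac{3\|\zeta_t^e\|^2}{16\sigma^2}\Bigr)
=\prod_i\Bigl(1-\frac{3\lambda_i}{8\sigma^2}\Bigr)^{-1/2}\le\sqrt{8/5}.
\]
Iterated conditioning and Markov's inequality give
$\Pr(\hat\sigma^2>\frac85\sigma^2)\le\bigl(\sqrt{8/5}\,\exp(-3/10)\bigr)^n\le\exp(-n/16)$. \qed

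\end{document}
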